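# Two Jumps Suffice for Global Tracking by Min-Resetting Hybrid Feedback on Connected Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tayebi obtained global tracking on $SO(3)$ and $SE(3)$ from a gradient feedback with one auxiliary scalar, which is reset whenever this lowers a potential function by a fixed gap. Their bound on the number of jumps and their exponential estimate both depend on the initial condition. We remove both dependencies by changing only the potential function and its reset parameters. Consider a fully actuated system with left-invariant inertia on any connected Lie group, with given positive gains and a given bound on the reference velocity. We construct a potential function, with a single reset value, for which every solution jumps at most twice, and at most once if the scalar starts at the reset value. With one reset value, neither count can be lowered on a non-contractible group. The sum of the potential and the squared velocity error decays exponentially, with constants independent of the initial condition. On compact groups, and for the rigid body on $SE(3)$, this is uniform global exponential stability in the Riemannian distance. On compact groups, we also bound the number of jumps uniformly for a velocity-free scheme whose scalars start at the reset value.

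## I. Introduction

Continuous time-invariant feedback cannot globally stabilize the attitude of a rigid body [1], [2]. Hybrid feedback avoids this obstruction by switching, with hysteresis, among the members of a synergistic family of potential functions [3], [4]. Global exponential tracking on $SO(3)$ was obtained along these lines in [5], where switching is disabled at large velocity errors, and in [6]. A design based on local charts of a smooth manifold is given in [7].

Wang and Tayebi [8] replaced the family by one potential function $U(X,\theta)$. The scalar $\theta$ follows the negative gradient of $U$, and is reset to a minimizer over a finite set when this lowers $U$ by at least $\delta$. We call this *min-resetting feedback*. Their main results [8, Theorems 1 and 4] give global asymptotic stability (GAS) on $SO(3)$ and $SE(3)$ with finitely many jumps. The bound on the jumps is proportional to the initial energy, and the exponential estimate on $SO(3)$ is semi-global [8, Proposition 1]. The mechanism has since been extended to affine nonlinear systems [9] and to pose synchronization [10], [11], again with GAS guarantees. The jump counts in [10], [11] also rest on the initial energy.

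Each jump generally produces a step in the input, and other architectures have been used to limit switching. Uniting and throw-and-catch controllers [12], [13] sequence several control laws by a logic that tests the full state. In [14], the reference is shifted according to the initial state, which gives a continuous input and semi-global guarantees on $SO(3)$. The min-resetting logic, in contrast, never sees the velocity, while a body with a large initial velocity may make arbitrarily many turns before it slows down. To our knowledge, no bound on its jumps that is independent of the initial condition has been available, even on $SO(3)$.

*Contributions:* We keep the control law and the switching rule of [8] and redesign the potential function.

1. For fully actuated systems on any connected Lie group, with given gains and a given bound on the reference velocity, every solution jumps at most twice. It jumps at most once if $\theta$ starts at its reset value (Theorem 1). On non-contractible groups, both counts are optimal for one reset value (Proposition 1). For the potential function of [8], the number of jumps is unbounded already for an isotropic body on $SO(3)$ (Proposition 2).
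2. In the error measure used in [8], the exponential estimate becomes uniform and global. This holds under a growth condition that the explicit rigid-body designs of [8] also satisfy (Theorem 2).
3. On compact groups, the velocity-free scheme of [8], with its scalars started at the reset value, also has a uniformly bounded number of jumps (Theorem 4).

The new ingredient is a small term in $U$ that turns $\theta$ into a speed detector. After a reset, $\theta$ can move toward the jump set only while the configuration is close to one of finitely many points. A fast trajectory spends too little time there.

*Organization:* Sections II and III fix the notation and the problem. Section IV states the main result and the lower bounds. Section V treats exponential stability, Section VI constructs the potential function, and Section VII removes the velocity measurements. The proofs are collected in the Appendix.

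## II. Preliminaries

### A. Notations and Definitions

Let $G$ be a connected Lie group of dimension $n\ge1$ with identity $I$, written in matrix notation. A linear isomorphism $\xi\mapsto\xi^\wedge$ identifies $\mathbb R^n$ with its Lie algebra, so that $\operatorname{Ad}_X$ and $\operatorname{ad}_\xi$ are $n\times n$ matrices. Let $d$ be the associated left-invariant Riemannian distance. Derivatives of $f:G\to\mathbb R$ and $Y:G\to\mathbb R^n$ are taken in the body frame:
$$\xi^\top\nabla f(X)=\tfrac{d}{ds}f(Xe^{s\xi^\wedge})\big|_{s=0},\qquad DY(X)\xi=\tfrac{d}{ds}Y(Xe^{s\xi^\wedge})\big|_{s=0}.$$
On $SO(3)$, $\nabla f$ is the vector written $2\psi(R^\top\nabla_Rf)$ in [8], and $\mathcal R_a(\theta,u)$ is the rotation by $\theta$ about the unit vector $u$.

A *potential function* on $G$, or on $G\times\mathbb R$, is a smooth nonnegative function with compact sublevel sets that vanishes only at $I$, or at $(I,0)$. Its other critical points are called *undesired*.

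The group $G$ is diffeomorphic to $G_c\times\mathbb R^l$, where $G_c$ is a connected maximal compact subgroup [15, Ch. XV]. The Lusternik–Schnirelmann category $\operatorname{cat}G$ is one less than the least number of open sets, each contractible in $G$, that cover $G$. It is a homotopy invariant, and $\operatorname{cat}SO(3)=\operatorname{cat}SE(3)=3$.

### B. Hybrid Systems Framework

We use the solution concept of [16]. A solution $x(t,j)$ is indexed by the elapsed time $t$ and the number of jumps $j$, and it is *complete* if its domain is unbounded. Where the flow and jump sets overlap, solutions need not be unique. All upper bounds below apply to every solution.

## III. Problem Formulation

Consider the fully actuated system and the reference
$$\dot X_b=X_b\xi_b^\wedge,\quad \mathbb I\dot\xi_b=\operatorname{ad}_{\xi_b}^\top\mathbb I\xi_b+u_c,\qquad \dot X_r=X_r\xi_r^\wedge,\quad\dot\xi_r=z, \tag{1}$$
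where $\mathbb I=\mathbb I^\top>0$ is constant and $\|\xi_r(t)\|\le c_r$. Define the errors $X=X_r^{-1}X_b$ and $\xi=\xi_b-\eta$, with $\eta=\operatorname{Ad}_X^{-1}\xi_r$. Since $\dot\eta=\operatorname{ad}_\eta\xi+\operatorname{Ad}_X^{-1}z$, they satisfy
$$\dot X=X\xi^\wedge,\qquad\mathbb I\dot\xi=\Sigma-\Upsilon+u_c, \tag{2}$$
where
$$\Sigma=\operatorname{ad}_\xi^\top\mathbb I(\xi+\eta)+(\operatorname{ad}_\eta^\top\mathbb I-\mathbb I\operatorname{ad}_\eta)\xi,\qquad\Upsilon=\mathbb I\operatorname{Ad}_X^{-1}z-\operatorname{ad}_\eta^\top\mathbb I\eta.$$
We have $\operatorname{ad}_\xi\xi=0$, and $\operatorname{ad}_\eta^\top\mathbb I-\mathbb I\operatorname{ad}_\eta$ is skew-symmetric. Hence, for a constant $c_0$ depending only on $G$ and $\mathbb I$,
$$\xi^\top\Sigma=0,\qquad\|\Sigma\|\le c_0\|\xi\|\big(\|\xi\|+c_r\|\operatorname{Ad}_X^{-1}\|\big). \tag{3}$$

The objective is to stabilize $(X,\xi)=(I,0)$ globally, with a decay estimate and a bound on the jumps that are both independent of the initial condition.

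## IV. Hybrid Feedback With at Most Two Jumps

Let $U$ be a potential function on $G\times\mathbb R$, let $\Theta\subset\mathbb R$ be finite and nonempty, and let $\delta>0$. Set
$$\mu_U(X,\theta)=U(X,\theta)-\min_{\theta'\in\Theta}U(X,\theta'),\qquad\mathcal F=\{\mu_U\le\delta\},\qquad\mathcal J=\{\mu_U\ge\delta\}.$$
The feedback of [8] is $u_c=\Upsilon-k_X\nabla_XU-k_\xi\xi$. With gains $k_X,k_\xi,k_\theta>0$ and state $x=(X,\theta,\xi)$, the closed-loop system is
$$\underbrace{\begin{aligned}\dot X&=X\xi^\wedge\\ \dot\theta&=-k_\theta\nabla_\theta U\\ \mathbb I\dot\xi&=\Sigma-k_X\nabla_XU-k_\xi\xi\end{aligned}}_{(X,\theta)\in\mathcal F}\qquad\underbrace{\begin{aligned}X^+&=X\\ \theta^+&\in\arg\min\nolimits_{\theta'\in\Theta}U(X,\theta')\\ \xi^+&=\xi\end{aligned}}_{(X,\theta)\in\mathcal J} \tag{4}$$
In (4) we allow any measurable $\xi_r$ with $\|\xi_r\|\le c_r$. Since $\Sigma$ is affine in $\xi_r$, this is an autonomous hybrid inclusion satisfying the basic conditions [16, Assumption 6.5]. As in [8], the error is measured by
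$$E(x)=U(X,\theta)+\|\xi\|^2.$$

**Theorem 1.** *Let $G$ be a connected Lie group, and let $\mathbb I$, $c_r\ge0$ and $k_X,k_\xi,k_\theta>0$ be given. There exist a potential function $U$, a one-point set $\Theta=\{\theta^*\}$ and $\delta>0$ such that all maximal solutions to (4) are complete and the following hold.*

1. *Every solution has at most two jumps. If $\theta(0,0)=\theta^*$, it has at most one.*
2. *There exist $k,\lambda>0$ such that every solution satisfies*
$$E(x(t,j))\le k\,e^{-\lambda(t+j)}E(x(0,0))\qquad\forall(t,j)\in\operatorname{dom}x. \tag{5}$$
*In particular, $(I,0,0)$ is GAS.*
3. *If the same $U,\Theta,\delta$ are used with any other positive gains and any other $c_r$, then (5) holds with other constants, and the number of jumps is still bounded independently of the initial condition.*

*If $G$ is compact, or if $G=SE(3)$ and $\mathbb I=\operatorname{diag}(J,mI_3)$, then $U$ can be chosen so that $E$ lies between two positive multiples of $d(X,I)^2+\theta^2+\|\xi\|^2$.*

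*Proof.* See Appendix F. ∎

**Remark 1.** The initial value of $\theta$ is at the user's disposal. One jump therefore suffices for all initial configurations and velocities. On a general non-compact group, our $U$ may grow faster than $d^2$, and (5) is then an estimate for $E$ only.

The two counts are optimal in the following sense.

**Proposition 1.** *Let $G$ be non-contractible, and let $U,\Theta,\delta$ be any data for which all maximal solutions to (4) are complete and converge to $(I,0,0)$.*

1. *For every $\theta_0\in\mathbb R$, some solution with $\theta(0,0)=\theta_0$ jumps.*
2. *If $|\Theta|\le\operatorname{cat}G$, some solution jumps at least twice. This covers $|\Theta|=1$ on every such group, and $|\Theta|\le3$ on $SO(3)$ and $SE(3)$.*

*Proof.* See Appendix G. ∎

Theorem 1 cannot be obtained by a finer analysis of the potential function of [8], which on $SO(3)$ is
$$U(R,\theta)=V_A(R\,\mathcal R_a(\theta,u))+\tfrac\gamma2\theta^2,\qquad V_A(R)=\operatorname{tr}(A(I_3-R)), \tag{6}$$
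with $A=A^\top>0$, $\|u\|=1$ and $\gamma>0$.

**Proposition 2.** *Let $G=SO(3)$, $\mathbb I=I_3$ and $\xi_r\equiv0$. Let $U$ be given by (6), with $\mu_U>\delta$ at its undesired critical points. For all positive gains and every $N$, some solution to (4) with $\theta(0,0)\in\Theta$ has at least $N$ jumps.*

*Proof.* See Appendix H. ∎

## V. Uniform Global Exponential Stability

The estimate (5) holds for a large class of potential functions. Our first assumption is the basic assumption of [8], together with nondegeneracy of the minimum.

**Assumption 1.** The Hessian of the potential function $U$ at $(I,0)$ is positive definite, and $\mu_U>\delta$ at every undesired critical point.

The second assumption concerns large errors. We call a potential function $V$ on $G$ *admissible* if there is a smooth $Y:G\to\mathbb R^n$ such that, for each $c_r$, some constant $C$ satisfies
$$\begin{gathered}\|Y\|^2\le C(1+V),\qquad Y^\top\nabla V\ge V-C,\\ (DY\xi)^\top\mathbb I\xi+Y^\top\Sigma\le C\|\xi\|\big(\|\xi\|+\sqrt{1+V}\big)\end{gathered} \tag{7}$$
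for all $X$, $\xi$ and $\|\xi_r\|\le c_r$.

**Assumption 2.** For some admissible $V$ and some $\gamma>0$, the function $U(X,\theta)-V(X)-\frac\gamma2\theta^2$ and its first derivatives are bounded.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the gains be positive. Then all maximal solutions to (4) are complete, and there exist $k,\lambda>0$ such that every solution satisfies $E(x(t,j))\le ke^{-\lambda t}E(x(0,0))$. If $\Theta$ has one element, (5) holds as well.*

*Proof.* See Appendix A. ∎

**Remark 2.** On a compact group every potential function is admissible, with $Y=0$. On $SE(3)$, let $\mathbb I=\operatorname{diag}(J,mI_3)$, $X=(R,p)$ and $\xi=(\omega,v)$. Every potential function $V=V_1(R)+\frac12\|p\|^2$ is then admissible, with $Y=(0,R^\top p)$. Indeed, $Y^\top\nabla V=\|p\|^2$, and the translational part of $\Sigma$ is $-m(\omega+2R^\top\omega_r)\times v$, so that
$$(DY\xi)^\top\mathbb I\xi+Y^\top\Sigma=m\|v\|^2-2m(R^\top p)^\top\big((R^\top\omega_r)\times v\big).$$
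Theorem 2 therefore applies to the explicit designs of [8], namely (6) and its sum with $\frac12\|p\|^2$.

## VI. Construction of the Potential Function on $G\times\mathbb R$

We start from a potential function on $G$ and a deformation that lowers it at the undesired critical points. This is the warping idea of [3], [8], with general diffeomorphisms allowed.

**Assumption 3.** The triple $(V,\Phi,\delta)$, with $\delta>0$, has the following properties.

1. $V$ is an admissible potential function on $G$, with finitely many critical points and a positive definite Hessian at $I$.
2. $(\Phi_\theta)_{\theta\in\mathbb R}$ is a smooth family of diffeomorphisms of $G$, equal to the identity for $\theta\le0$ and to $\Phi_1$ for $\theta\ge1$. The function $V(\Phi_\theta(X))-V(X)$ and its first derivatives are bounded.
3. $V(P)-V(\Phi_1(P))>\delta$ at every undesired critical point $P$ of $V$.

Let $c^*$ be the largest critical value of $V$, and let $W=V\circ\Phi_1$. Near each of the finitely many critical points $Q$ of $W$, use the coordinates $y$ given by $X=Qe^{y^\wedge}$. Let $B(r)$ be the union of the balls $\{\|y\|\le r\}$ around these points. Take $r_0>0$ so small that the balls forming $B(r_0)$ are disjoint and lie inside their charts.

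For $0<r\le r_0/4$, choose two smooth functions:

- $\chi:G\to[0,1]$, with $\chi=0$ on $B(r/2)$ and $\chi=1$ outside $B(r)$;
- $a:\mathbb R\to[0,81]$, with $a=0$ on $(-\infty,1]$, $0\le a'\le27$, $a'=27$ on $[2,3]$, and $a'=0$ on $[4,\infty)$.

We propose
$$U(X,\theta)=V(\Phi_\theta(X))+\tfrac\gamma2\theta^2-\gamma\,a(\theta)\chi(X),\qquad\Theta=\{3\}. \tag{8}$$
The first two terms have the form (6). The third is the speed detector. For $\theta\in[2,3]$ it gives
$$\dot\theta=k_\theta\gamma\,(27\chi(X)-\theta), \tag{9}$$
so $\theta$ sinks near the critical points of $W$ and rises faster outside $B(r)$.

The gradient of $\chi$ has compact support free of critical points of $W$, and $W$ is bounded away from zero on the support of $\chi$. Hence all sufficiently small $\gamma>0$ satisfy
$$\begin{gathered}81\gamma\|\nabla\chi\|\le\tfrac12\|\nabla W\|\quad\text{and}\quad81\gamma\chi\le W\quad\text{on }G,\\ 27\gamma<\delta,\qquad V(P)-W(P)-\tfrac92\gamma>\delta\end{gathered} \tag{10}$$
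for all undesired critical points $P$ of $V$.

**Lemma 1.** *Under Assumption 3 and (10), the function (8) is a potential function satisfying Assumptions 1 and 2. Moreover, $G\times[2,4]$ does not meet $\mathcal J$.*

*Proof.* See Appendix B. ∎

The next lemma shows that a fast curve of bounded curvature keeps $\theta$ in this band, however long it runs.

**Lemma 2.** *Let $X:[t_0,t_1]\to G$ have absolutely continuous velocity. Let $\dot\theta=-k_\theta\nabla_\theta U(X,\theta)$ with $U$ as in (8) and $\theta(t_0)=3$. Suppose there exist $s,\kappa>0$ such that*
$$\|\dot y\|\ge s,\qquad\|\ddot y\|\le\kappa\|\dot y\|^2\ \text{ a.e.} \tag{11}$$
*whenever $X\in B(r_0)$ and $\theta\in[2,4]$. If*
$$4\kappa r\le1,\qquad24k_\theta\gamma r<s, \tag{12}$$
*then $2<\theta\le4$ on $[t_0,t_1]$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Let Assumption 3 hold, and let $c_r$ and positive gains be given. Then $r$ and $\gamma$ can be chosen so that (10) holds and every solution to (4), (8) has at most $\lfloor c^*/\delta\rfloor$ jumps after any instant at which $\theta=3$. For the same $U$, any other positive gains and any other $c_r$, the number of jumps is bounded independently of the initial condition.*

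*Proof.* See Appendix D. ∎

It remains to make the gap larger than $c^*/2$.

**Proposition 3.** *For every connected Lie group and every $\mathbb I$, some triple satisfies Assumption 3 with $c^*\le1$ and $\delta=3/4$.*

*Proof.* See Appendix E. ∎

**Remark 3 (Explicit triples on $SO(3)$ and $SE(3)$).** Let $A=\operatorname{diag}(19,20,21)$, $u=(1,1,1)^\top/\sqrt3$ and $f(s)=(s+4s^4)/5$. Let $\sigma$ be smooth, with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Take
$$V(R)=f\big(V_A(R)/82\big),\qquad\Phi_\theta(R)=R\,\mathcal R_a(\pi\sigma(\theta),u),\qquad\delta=0.55.$$
The undesired critical points are $P_i=\mathcal R_a(\pi,e_i)$, $i=1,2,3$. A rotation whose unit quaternion has vector part $q$ satisfies $V_A=2q^\top(\operatorname{tr}(A)I_3-A)q$. For $P_i$ we have $q=e_i$, which gives the values $82,80,78$. For $\Phi_1(P_i)$ we have $q=e_i\times u$, which gives $158/3,\,160/3,\,54$.

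Every gap is therefore at least $f(78/82)-f(54/82)>0.56$. Since $c^*=1$, we get $\lfloor c^*/\delta\rfloor=1$. On $SE(3)$ with $\mathbb I=\operatorname{diag}(J,mI_3)$, add $\frac12\|p\|^2$ to $V$ and let $\Phi_\theta$ leave $p$ fixed. The critical values and gaps are unchanged, and Remark 2 gives admissibility.

## VII. Hybrid Feedback Without Velocity Measurements

Because the speed detector uses only the configuration, it also applies to the velocity-free scheme of [8, Theorem 3], whose auxiliary system goes back to [17]. Introduce $\bar X\in G$ and $\tilde\theta\in\mathbb R$, and put $\tilde X=\bar X^{-1}X$. With $k_\beta>0$ and $\Gamma=\Gamma^\top>0$, the scheme is
$$\begin{gathered}u_c=\Upsilon-k_X\nabla_XU(X,\theta)-k_\beta\nabla_XU(\tilde X,\tilde\theta),\\ \dot{\bar X}=\bar X(\operatorname{Ad}_{\tilde X}\beta)^\wedge,\qquad\beta=\Gamma\,\nabla_XU(\tilde X,\tilde\theta).\end{gathered} \tag{13}$$
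The scalars $\theta$ and $\tilde\theta$ evolve as in (4), driven by $X$ and $\tilde X$, respectively. The system flows when both pairs are in $\mathcal F$. It can jump when at least one pair is in $\mathcal J$, and the scalar of each such pair is then reset.

**Theorem 4.** *Let $G$ be compact, let Assumption 3 hold, and let $c_r$, $k_X,k_\beta,k_\theta>0$ and $\Gamma$ be given. Then $r$ and $\gamma$ in (8) can be chosen so that the point $X=\tilde X=I$, $\theta=\tilde\theta=0$, $\xi=0$ is GAS for (2), (13), and every solution with $\theta(0,0)=\tilde\theta(0,0)=3$ has at most*
$$\bar N=\left\lfloor\frac{(k_X+k_\beta)\,c^*}{\min\{k_X,k_\beta\}\,\delta}\right\rfloor$$
*jumps. For $k_X=k_\beta$ and the triple of Proposition 3, $\bar N\le2$.*

*Proof.* See Appendix I. ∎

## VIII. Conclusion

With a suitable potential function, min-resetting feedback achieves global tracking on every connected Lie group with at most two jumps, and with a uniform exponential estimate for $E$. The construction needs a small $\gamma$, which slows down $\theta$, and we make no claim about the size of the rate $\lambda$. The jump counts are proved for the nominal model. We do not know whether more than $\operatorname{cat}G$ reset values can reduce the count to one for all initial values of $\theta$.

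## Appendix

Throughout, $c$ and $C$ denote positive constants that are independent of the solution and may change from line to line. Let
$$\mathcal L=k_XU+\tfrac12\xi^\top\mathbb I\xi.$$
This function lies between two positive multiples of $E$. By (3), along the flows and jumps of (4),
$$\dot{\mathcal L}=-k_\xi\|\xi\|^2-k_Xk_\theta|\nabla_\theta U|^2,\qquad\mathcal L^+\le\mathcal L-k_X\delta. \tag{14}$$

### A. Proof of Theorem 2

By (14), each solution stays in a compact set and has finitely many jumps. Every point outside $\mathcal J$ is interior to $\mathcal F$, so maximal solutions are complete [16, Proposition 6.10] and are defined for all $t\ge0$. Write $\mathcal L_0=\mathcal L(x(0,0))$.

*Step 1: Large errors.* Let $Z_1=Y^\top\mathbb I\xi$. By (7) and Assumption 2, $|Z_1|\le C(1+\mathcal L)$. Since $\nabla_XU-\nabla V$ is bounded, (7) and Young's inequality give
$$\dot Z_1\le-k_XV+C\|\xi\|^2+C(1+\|\xi\|)\sqrt{1+V}\le-\tfrac{k_X}2V+C(1+\|\xi\|^2).$$
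Assumption 2 also gives $|\nabla_\theta U|^2\ge\frac12\gamma^2\theta^2-C$. Hence, for small $\varepsilon>0$, the function $\mathcal L_1=\mathcal L+\varepsilon Z_1$ satisfies $|\mathcal L_1-\mathcal L|\le\frac12(1+\mathcal L)$ and
$$\dot{\mathcal L}_1\le-c(V+\theta^2+\|\xi\|^2)+C\le-\lambda_1\mathcal L_1+C$$
for some $\lambda_1>0$. Jumps do not change $Z_1$, so they decrease $\mathcal L_1$. Thus, for some $C_1\ge1$,
$$\mathcal L(x(t,j))\le C_1\big(e^{-\lambda_1t}\mathcal L_0+1\big). \tag{15}$$

*Step 2: Bounded errors.* On the compact forward invariant set $\mathcal K=\{\mathcal L\le2C_1\}$, we use the cross term $Z_2=\xi^\top\mathbb I\nabla_XU$ of [8, Proposition 1]. By Assumption 1, $(I,0)$ is a nondegenerate minimum and the only critical point in the closed set $\mathcal F$. Therefore $\|\nabla_XU\|^2\le CU$ on $\mathcal K$, and $\|\nabla_XU\|^2+|\nabla_\theta U|^2\ge cU$ at the points of $\mathcal K$ with $(X,\theta)\in\mathcal F$.

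On $\mathcal K$ we also have $\|\Sigma\|\le C\|\xi\|$ and $\|\frac d{dt}\nabla_XU\|\le C(\|\xi\|+|\nabla_\theta U|)$. It follows that $|Z_2|\le C\mathcal L$ and
$$\dot Z_2\le-\tfrac{k_X}2\|\nabla_XU\|^2+C\big(\|\xi\|^2+|\nabla_\theta U|^2\big).$$
For small $\varepsilon>0$, the function $\mathcal L_2=\mathcal L+\varepsilon Z_2$ lies between $\mathcal L/2$ and $2\mathcal L$. It satisfies $\dot{\mathcal L}_2\le-\lambda_2\mathcal L_2$ for some $\lambda_2>0$, and $\mathcal L_2^+-\mathcal L_2\le-k_X\delta+\varepsilon C\le0$. So every solution starting in $\mathcal K$ satisfies
$$\mathcal L(x(t,j))\le4e^{-\lambda_2t}\mathcal L_0. \tag{16}$$

*Step 3: Combination.* Let $\lambda=\min\{\lambda_1,\lambda_2\}$. If $\mathcal L_0\le1$, use (16). Otherwise let $t_1=\lambda_1^{-1}\log\mathcal L_0$. For $t\le t_1$, (15) gives $\mathcal L\le2C_1e^{-\lambda_1t}\mathcal L_0$, so the solution is in $\mathcal K$ at time $t_1$. For $t\ge t_1$, (16) gives
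$$\mathcal L\le8C_1e^{-\lambda(t-t_1)}\le8C_1e^{-\lambda t}\mathcal L_0.$$
This proves the first estimate.

Finally, let $\Theta=\{\theta^*\}$. Where $|\theta-\theta^*|\le1$, Assumption 2 bounds $\nabla_\theta U$, so $|\dot\theta|\le C$ and $\mu_U\le C|\theta-\theta^*|$. Consecutive jumps are therefore separated by a fixed time $T>0$. Then $j\le1+t/T$, and (5) follows. ∎

### B. Proof of Lemma 1

The function $a\chi$ and its first derivatives are bounded. Hence Assumption 2 holds, and $U$ has compact sublevel sets.

For $\theta\le1$, $U$ is the composition of $V(X)+\frac\gamma2\theta^2$ with the diffeomorphism $(X,\theta)\mapsto(\Phi_\theta(X),\theta)$. In this region it is therefore nonnegative and vanishes only at $(I,0)$, with a positive definite Hessian. Its critical points there are the points $(P,0)$ with $\nabla V(P)=0$.

For $\theta\ge1$, (10) gives $U\ge\gamma/2$. It also shows that $\nabla_XU=\nabla W-\gamma a\nabla\chi$ satisfies
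$$\tfrac12\|\nabla W\|\le\|\nabla_XU\|\le\tfrac32\|\nabla W\|. \tag{17}$$
If $\nabla_XU=0$, then $X$ is a critical point of $W$. Thus $\chi(X)=0$ and $\nabla_\theta U=\gamma\theta\neq0$. So $U$ has no critical point with $\theta\ge1$.

At an undesired critical point, $\mu_U(P,0)\ge V(P)-W(P)-\frac92\gamma>\delta$, which completes Assumption 1. For $\theta\in[2,4]$,
$$\mu_U=\gamma\Big(\tfrac12(\theta^2-9)+(a(3)-a(\theta))\chi\Big)\le27\gamma<\delta.\qquad∎$$

### C. Proof of Lemma 2

For $\theta\ge4$ we have $\dot\theta=-k_\theta\gamma\theta<0$, so $\theta\le4$ throughout. Suppose that $\theta$ reaches $2$. Then there is an interval $[t',t'']$ with $\theta(t')=3$, $\theta(t'')=2$ and $\theta\in[2,3]$ in between. We work on this interval.

While $X\in B(r_0)$, define $q=y^\top\dot y/\|\dot y\|^2$. Then
$$\dot q=1+\frac{y^\top}{\|\dot y\|^2}\Big(I_n-2\frac{\dot y\dot y^\top}{\|\dot y\|^2}\Big)\ddot y.$$
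The matrix in parentheses is orthogonal. By (11) and (12), for $\|y\|\le2r$,
$$\dot q\ge1-\kappa\|y\|\ge\tfrac12,\qquad|q|\le2r/s.$$

Let $\varphi:\mathbb R\to[0,1]$ be smooth, with $\varphi=1$ on $(-\infty,1]$, $\varphi=0$ on $[2,\infty)$ and $|\varphi'|\le2$. Put $\zeta=\varphi(\|y\|/r)\,q$ when $X\in B(r_0)$, and $\zeta=0$ otherwise. Then $\zeta$ is absolutely continuous and $|\zeta|\le2r/s$. Almost everywhere, one of three cases applies.

- In $B(r)$, $\dot\zeta=\dot q\ge\frac12$.
- Outside $B(2r)$, $\dot\zeta=0$.
- For $r<\|y\|\le2r$,
$$\dot\zeta=\varphi\,\dot q+\varphi'\,\frac{(y^\top\dot y)^2}{r\|y\|\|\dot y\|^2}\ge-\frac{2\|y\|}r\ge-4.$$

Since $\chi\ge0$ everywhere and $\chi=1$ outside $B(r)$, all three cases give $\dot\zeta\ge\frac12-\frac92\chi$. By (9),
$$\dot\theta+6k_\theta\gamma\dot\zeta\ge k_\theta\gamma\big(27\chi-3+3-27\chi\big)=0.$$
Integration over $[t',t'']$ yields
$$1\le6k_\theta\gamma\big(\zeta(t'')-\zeta(t')\big)\le24k_\theta\gamma r/s,$$
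which contradicts (12). ∎

### D. Proof of Theorem 3

Let $N=\lfloor c^*/\delta\rfloor$ and $\ell=(N+1)\delta>c^*$. The functions $W$ and $V$ have the same critical values, so we can shrink $r_0$ until $W\le c^*+\frac14(\ell-c^*)$ on $B(r_0)$. We consider only parameters satisfying (10) and
$$32\gamma\le\ell-c^*. \tag{18}$$

*Step 1: Constants independent of $r$ and $\gamma$.* On $B(r_0)\times[2,4]$ we have $U\le W+8\gamma\le\frac12(\ell+c^*)$. There, $\mathcal L\ge k_X\ell$ implies $\xi^\top\mathbb I\xi\ge k_X(\ell-c^*)$. In the charts, $\dot y=M(y)\xi$ with $M$ smooth and invertible for $\|y\|\le r_0$. Hence $\mathcal L\ge k_X\ell$ implies $\|\dot y\|\ge s$, for some $s>0$ independent of $r$ and $\gamma$.

Differentiating $\dot y=M(y)\xi$ and using (3), (4) and (17), we obtain on the same set
$$\|\ddot y\|\le\kappa_0\|\dot y\|^2+\kappa_1(\|\dot y\|+1).$$
Here $\kappa_0$ depends only on the charts and $\mathbb I$, while $\kappa_1$ also depends on $W$, $c_r$ and the gains. Neither depends on $r$ or $\gamma$. Thus (11) holds whenever $\mathcal L\ge k_X\ell$, with
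$$\kappa=\kappa_0+1+\kappa_1(s+1)/s^2.$$

*Step 2: Choice of the parameters.* Set $r=\frac14\min\{r_0,1/\kappa\}$ and fix $\chi$. Then take $\gamma$ small enough for (10), (12) and (18).

*Step 3: Counting the jumps.* Let $\theta(t_0,j_0)=3$, and suppose that the next jump occurs at $(t_1,j_0)$. If $\mathcal L(x(t_1,j_0))\ge k_X\ell$, then $\mathcal L\ge k_X\ell$ on all of $[t_0,t_1]$, by (14). Lemma 2 then gives $\theta(t_1,j_0)\in(2,4]$, where no jump is possible by Lemma 1. Therefore
$$\mathcal L(x(t_1,j_0))<(N+1)k_X\delta.$$
Each jump from then on, including this one, lowers the nonnegative function $\mathcal L$ by at least $k_X\delta$. There are at most $N$ of them.

*Step 4: Other gains.* Keep $U$ fixed, and let primes denote the constants for new gains and a new $c_r$. Choose $s'>24k_\theta'\gamma r$ so large that $\kappa_1'(s'+1)/s'^2\le1$. Since $U$ is bounded on $B(r_0)\times[2,4]$, there is $\ell'$ such that $\mathcal L\ge k_X'\ell'$ implies $\|\dot y\|\ge s'$ on that set. Then (11) and (12) hold with $s'$ and the same $\kappa$. Step 3 gives fewer than $\ell'/\delta$ jumps after the first one. ∎

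### E. Proof of Proposition 3

Identify $G$ with $G_c\times\mathbb R^l$ so that $I$ corresponds to $(I,0)$. Take a nonnegative Morse function on $G_c$ that vanishes only at $I$, and add the squared norm of the second factor. If $G$ is the circle, use $1-\cos$. The result is a potential function $V_0$ with finitely many critical points, all nondegenerate. Let $b$ be its largest critical value. We will take $V=f\circ V_0$, with $f$ smooth, $f(0)=0$ and $f'>0$.

*Admissibility.* The sublevel sets of $V_0$ are compact, so there is a smooth, positive, nonincreasing function $w$ with
$$w(V_0)\Big(\|\nabla V_0\|\big(1+\|\operatorname{Ad}_X^{-1}\|\big)+\|\nabla V_0\|^2+\|D\nabla V_0\|\Big)\le1\quad\text{on }G.$$
The function $\varrho(s)=\int_s^\infty w(\tau)e^{-\tau}d\tau$ satisfies $0<\varrho\le w$ and $|\varrho'|\le w$ on $[0,\infty)$. Hence $Y=\varrho(V_0)\nabla V_0$ satisfies
$$\|Y\|\big(1+\|\operatorname{Ad}_X^{-1}\|\big)+\|DY\|\le1.$$
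By (3), the first and third inequalities of (7) hold for any $f$.

Choose a continuous $g>0$ on $[b+1,\infty)$ such that $g(V_0)\le\|\nabla V_0\|^2$ where $V_0\ge b+1$. Require
$$f'/f\ge\max\{1,\,1/(\varrho g)\}\quad\text{on }[b+1,\infty).$$
Then $V$ has compact sublevel sets, and $Y^\top\nabla V=\varrho(V_0)f'(V_0)\|\nabla V_0\|^2\ge V$ outside a compact set. So $V$ is admissible. This requirement does not restrict $f$ on $[0,b]$.

*The gap.* If there is no undesired critical point, then $c^*=0$ and we take $\Phi_\theta=\mathrm{id}$. Otherwise, choose $f$ on $[0,b]$ so that all undesired critical values of $V$ lie in $[\frac9{10},1]$.

In a connected manifold, a compactly supported isotopy can carry any point to any other [18, §4, proof of the Homogeneity Lemma]. If $n\ge2$, the complement of a finite subset of $G$ is connected. We can therefore move the undesired critical points, one at a time and each in the complement of the others, into the open set $\{V<\frac1{10}\}$. On the circle, a half turn does this.

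Parameterize the resulting isotopy so that it is constant for $\theta\le0$ and for $\theta\ge1$. Compact support gives item 2 of Assumption 3, and every gap exceeds $\frac8{10}>\frac34$. ∎

### F. Proof of Theorem 1

Take the triple of Proposition 3 or, for the rigid body on $SE(3)$, that of Remark 3. In both cases $\lfloor c^*/\delta\rfloor\le1$. Choose $U$ by Theorem 3, with $\theta^*=3$. A solution that starts with $\theta=3$ has at most one jump. Any other solution has $\theta=3$ after its first jump, and so has at most two. Lemma 1 and Theorem 2 give completeness and (5) for all positive gains and all $c_r$. The bound in item 3 is the last claim of Theorem 3.

In the two special cases, the ratio $U/(d(X,I)^2+\theta^2)$ is bounded above and away from zero. Near $(I,0)$ this follows from the positive definite Hessian. Outside a large compact set it follows from Assumption 2, since $V$ and $d$ are bounded on a compact group, while on $SE(3)$ both $V$ and $d^2$ are comparable to $\|p\|^2$ for large $\|p\|$. In between, it follows by continuity. ∎

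### G. Proof of Proposition 1

Take $\xi_r\equiv0$. The flow equations of (4), considered on the whole state space, do not increase $\mathcal L$. They therefore define a continuous semiflow $\Psi_t$. For small $\varepsilon>0$, the open forward invariant set $\mathcal N=\{\mathcal L<\varepsilon\}$ projects into a coordinate ball around $I$. Define the open sets
$$O(\theta)=\{X\in G:\ \Psi_t(X,\theta,0)\in\mathcal N\text{ for some }t\ge0\}.$$
Every compact $S\subset O(\theta)$ is contractible in $G$. Indeed, one time $T$ serves for all points of $S$, and the $G$-component of $\Psi_t(\cdot,\theta,0)$, $0\le t\le T$, deforms $S$ into the coordinate ball.

If no solution with $\theta(0,0)=\theta_0$ jumps, then $G_c\subset O(\theta_0)$. Since $G_c$ is a deformation retract of $G$, this makes $G$ contractible. This proves item 1.

Now suppose that no solution jumps twice. For each $X$ we have $(X,\theta)\in\mathcal J$ when $\theta$ is large. A jump from $(X,\theta,0)$ leads to $(X,\theta',0)$ with $\theta'\in\Theta$, after which the solution only flows. Hence $X\in O(\theta')$, and the sets $O(\theta')$, $\theta'\in\Theta$, cover $G_c$.

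Shrink this cover to an open cover of $G_c$ whose closures lie in the respective sets $O(\theta')$. Each member is contractible in $G$, and hence in $G_c$. Thus $|\Theta|\ge\operatorname{cat}G_c+1=\operatorname{cat}G+1$, which proves item 2. ∎

### H. Proof of Proposition 2

Let $R_u=\mathcal R_a(\pi,u)$ and $\alpha=\operatorname{tr}A-u^\top Au$. Since $V_A(\mathcal R_a(s,u))=\alpha(1-\cos s)$,
$$\mu_U(R_u,0)=\max_{\theta'\in\Theta}\big(\alpha(1-\cos\theta')-\tfrac\gamma2\theta'^2\big).$$
Let $v$ be a unit eigenvector of $A$. At the undesired critical point $(\mathcal R_a(\pi,v),0)$, the same formula holds with $\alpha$ replaced by $\alpha-2v^\top Av\,(1-(u^\top v)^2)\le\alpha$ [8, proof of Proposition 2]. So $\mu_U(R_u,0)>\delta$. For some $\varepsilon>0$, the set $\{\|R-R_u\|\le\varepsilon,\ |\theta|\le\varepsilon\}$ is therefore disjoint from $\mathcal F$. Choose $\tau>0$ with $e^{-k_\theta\gamma\tau}\max_{\theta'\in\Theta}|\theta'|\le\varepsilon/2$.

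Start from $R=I_3$, $\theta\in\Theta$ and $\xi=\Omega u$. The estimates below hold as $\Omega\to\infty$, uniformly on $[0,N(\tau+1)]$. Put $w(t)=\Omega e^{-k_\xi t}$.

Here $\Sigma=0$, $\frac d{dt}(R\xi)=R\dot\xi$, and $\nabla_XU$ is bounded. Hence both $\xi$ and $R\xi$ equal $wu+O(1)$, and so $Ru=u+O(1/\Omega)$.

Let $T=R\,\mathcal R_a(\theta,u)$ and $h=u^\top\nabla V_A(T)$. Then $\dot\theta=-k_\theta(\gamma\theta+h)$, so $\theta$ and $\dot\theta$ are $O(1)$. During flows,
$$\tfrac d{dt}V_A(T)=\big(\mathcal R_a(\theta,u)^\top\xi+\dot\theta u\big)^\top\nabla V_A(T)=wh+O(1).$$
Consider a flow interval that begins at $t_0$, with $\theta(t_0)\in\Theta$. Substituting $h=w^{-1}\frac d{dt}V_A(T)+O(1/\Omega)$ into the variation of constants formula and integrating by parts gives
$$\theta(t)=e^{-k_\theta\gamma(t-t_0)}\theta(t_0)+O(1/\Omega).$$

Suppose that this interval contains $[t_0,t_0+\tau+1]\subset[0,N(\tau+1)]$, and let $t_1=t_0+\tau$. For large $\Omega$, $|\theta|\le\varepsilon$ on $[t_1,t_1+1]$. Moreover, $R(t_1)$ is within $O(1/\Omega)$ of a rotation about $u$, and
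$$R(t)=R(t_1)\,\mathcal R_a\big(w(t_1)(t-t_1),u\big)+O(1/\Omega)\quad\text{for }0\le t-t_1\le2\pi/w(t_1).$$
Thus $R$ passes within $\varepsilon$ of $R_u$, and the solution leaves $\mathcal F$ while flowing. This is impossible. By induction, the $i$-th jump occurs by time $i(\tau+1)$ for each $i\le N$. ∎

### I. Proof of Theorem 4

We impose (10), so that Lemma 1 applies. Write $\tilde U=U(\tilde X,\tilde\theta)$, $k_m=\min\{k_X,k_\beta\}$ and $\bar{\mathcal L}=\mathcal L+k_\beta\tilde U$.

*Stability.* The argument is that of [8, Theorem 3]. Since $\dot{\tilde X}=\tilde X(\xi-\beta)^\wedge$,
$$\dot{\bar{\mathcal L}}=-k_\beta\beta^\top\Gamma^{-1}\beta-k_\theta\big(k_X|\nabla_\theta U|^2+k_\beta|\nabla_\theta\tilde U|^2\big),\qquad\bar{\mathcal L}^+\le\bar{\mathcal L}-k_m\delta.$$
The equilibrium is therefore stable, and maximal solutions are bounded and complete.

Consider a complete solution along which $\bar{\mathcal L}$ is constant. It only flows, and $(\tilde X,\tilde\theta)$ is a critical point in $\mathcal F$, so it equals $(I,0)$. Then $\xi=\beta=0$, and (2), (13) give $\nabla_XU(X,\theta)=0$. Together with $\nabla_\theta U=0$, this gives $(X,\theta)=(I,0)$. GAS follows from the invariance principle [16, Ch. 8].

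*Jumps.* Since $G$ is compact, $W\le c^*$ everywhere. Let $\bar\ell=(\bar N+1)k_m\delta$, which exceeds $(k_X+k_\beta)c^*$. Require
$$16(k_X+k_\beta)\gamma\le\bar\ell-(k_X+k_\beta)c^*,\qquad81\gamma\|\chi\|_{C^2}\le1,\qquad27k_\theta\gamma\le1. \tag{19}$$
Suppose that $\theta,\tilde\theta\in[2,4]$ and $\bar{\mathcal L}\ge\bar\ell$. Then $U,\tilde U\le c^*+8\gamma$, so $\|\xi\|\ge s_0$ for some $s_0>0$ independent of $r_0$, $r$ and $\gamma$.

Shrink $r_0$ until $3\|\Gamma\|\|\nabla W\|\le s_0$ on $B(r_0)$. By (17), $\|\xi-\beta\|\ge\|\xi\|/2$ whenever $\tilde X\in B(r_0)$. By (3), (17) and (19), we also have $\|\dot\xi\|+\|\dot\beta\|\le C(1+\|\xi\|^2)$, with $C$ independent of $r$ and $\gamma$. Hence both $X$ and $\tilde X$ satisfy (11), with constants $s,\kappa$ independent of $r$ and $\gamma$. Choose $r$ as in Appendix D, and then $\gamma$ small enough for (10), (12) and (19).

Let $\theta(0,0)=\tilde\theta(0,0)=3$, and suppose that $\bar{\mathcal L}\ge\bar\ell$ just before the first jump. Up to that jump, neither scalar exceeds $4$. If one of them reached $2$, Lemma 2, applied up to the first such time, would give a contradiction. Both therefore remain in $(2,4]$, where no jump is possible. So $\bar{\mathcal L}<(\bar N+1)k_m\delta$ just before the first jump, and there are at most $\bar N$ jumps. ∎
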